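# Value-Biased Maximum Likelihood Estimation for Average-Reward POMDPs without Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in an unknown partially observable Markov decision process (POMDP) along one trajectory of length $T$, with $S$ hidden states, $A$ actions and $O$ observations. The known $\widetilde O(\sqrt T)$ regret bounds against history-dependent policies require positive transition probabilities together with rank conditions that make the hidden model identifiable. We remove the rank conditions and determine the cost of doing so. Assuming only positive transitions, we prove that (i) Value-Biased Maximum Likelihood Estimation (VBMLE) has regret $O(\sqrt T(\log T)^{S^2A/2+SAO+1})$ for every observation kernel, and (ii) for $S\ge 11$ and $A\ge 9$, every algorithm has worst-case regret at least $\sqrt T(\log T)^{((S-10)^2(A-8)-1)/2-o(1)}$, even with two observations and a known observation kernel. The minimax power of $T$ is therefore $1/2$. The minimax power of $\log T$ is $(1/2+o(1))S^2A$ as $S,A\to\infty$ with $O=o(S)$.

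## 1 Introduction

A controller that cannot see the state of its system must estimate the dynamics from indirect observations while using them to track the state. Without resets, it must do both along a single trajectory. Its performance is measured by regret against a policy that knows the model and may use the entire history.

Regret bounds for this problem rest on two kinds of assumption. A *mixing* assumption, usually a positive lower bound on the transition probabilities, makes mistakes recoverable. An *observability* assumption, usually linear independence of the observation laws of the hidden states, lets the learner reconstruct the model. Invertible transition matrices are often required as well. Under such conditions, Xiong et al. (2022) obtained $\widetilde O(T^{2/3})$ regret, and Russo et al. (2025a;b) obtained $\widetilde O(\sqrt T)$.

Linear independence fails whenever there are fewer observations than states, and the bounds diverge as the model approaches a rank-deficient one. One can instead treat a window of recent observations as the state. However, accuracy $\epsilon$ calls for a window of length proportional to $\log(1/\epsilon)$. The number of windows is then polynomial in $1/\epsilon$, which spoils the $\sqrt T$ rate. This line of work thus leaves a basic question open: *What is the minimax regret of a mixing POMDP when nothing is assumed about its observations?*

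We answer it with the approach that Hung et al. (2023) developed for fully observed linear MDPs. Their algorithm maximizes the log-likelihood plus a multiple of the optimal value. Their analysis controls a likelihood-ratio process through online portfolio selection, and offsets prediction error against lost likelihood by completing a square. We show that these steps can be carried out on predictions alone, without recovering any parameter. Our contributions are as follows.

- We prove that a rarely switching version of VBMLE has $\widetilde O(\sqrt T)$ regret, for fixed model sizes, in every POMDP with positive transitions. The bound is uniform over observation kernels and involves no singular values.
- We prove that the power of $\log T$ must grow with the number of transition parameters. In particular, no bound $C(S,A,O,p_{\min})\sqrt T(\log T)^c$ with an absolute constant $c$ is possible.
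- The two exponents agree to leading order. Asymptotically, each unknown transition probability costs a factor $\sqrt{\log T}$.

These results are statistical. The algorithm uses exact optimization and planning, and its constants are exponential in the model size.

## 2 Related Works

**Value-Biased Estimation.** Borkar & Varaiya (1979) showed that certainty-equivalent control may identify only the closed-loop behavior of a Markov chain. Kumar & Becker (1982) and Kumar & Lin (1982) restored optimality by biasing the likelihood toward valuable models. Finite-time analyses include Mete et al. (2021) for tabular MDPs and Hung et al. (2023) for linear MDPs. Liu et al. (2023) study a related objective for episodic problems. We borrow the strategy of Hung et al. but use none of their theorems.

**Learning POMDPs.** Even-Dar et al. (2005) proved asymptotic optimality without resets in connected POMDPs. Azizzadenesheli et al. (2016) used spectral estimation to compete with memoryless policies. Jafarnia-Jahromi et al. (2022) bounded Bayesian regret for finite parameter sets, and for general ones under estimability assumptions. The closest results are those of Xiong et al. (2022) and Russo et al. (2025a;b) discussed above. Kara & Yüksel (2023) analyze finite-window learning under filter stability.

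Episodic POMDPs are exponentially hard in general (Krishnamurthy et al., 2016). Optimistic likelihood methods succeed there under revealing conditions (Liu et al., 2022). We know of no earlier $\widetilde O(\sqrt T)$ bound for the full class considered here.

**Technical Antecedents.** We combine the Hellinger-affinity argument for likelihoods (see Zhang, 2006) with the volume argument for universal portfolios (Cover, 1991; Blum & Kalai, 1999). Our span bound follows a convexity argument of Platzman (1980). Analyticity of hidden Markov filters is known from Han & Marcus (2006) and Tadić & Doucet (2019), and we prove the uniform version we need. Counting switches by determinants follows Abbasi-Yadkori et al. (2011).

The lower bound uses the embedding of real-weighted automata in stochastic ones due to Turakainen (1969). It also encodes words as integers, as in undecidability proofs (Blondel & Canterini, 2003). Dimension-dependent powers of $\log T$ are known for squared-exponential kernel bandits (Scarlett et al., 2017), where the function class is infinite-dimensional.

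## 3 Problem Formulation

**Partially Observable MDPs.** Let $S,A,O,T\ge2$. A model $\theta=(P,Z)$ consists of a transition kernel and an observation kernel, with $D:=S^2A+SAO$ entries in total. The first state $s_1$ has an unknown law $\mu$. At step $t$:

1. The learner chooses an action $a_t$.
2. The hidden state moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$.
3. The learner observes $o_t\sim Z(\cdot|s_{t+1},a_t)$ and earns $r_t=r(a_t,o_t)\in[0,1]$.

The function $r$ is known. Unknown reward distributions on a known finite set are covered by including the reward in the observation.

**Assumption 1.** There is a known $p_{\min}>0$ such that $P(s'|s,a)\ge p_{\min}$ for all $s,a,s'$.

We write $B:=1/p_{\min}$. The kernel $Z$ is arbitrary.

**Regret.** With the supremum taken over all history-dependent policies, define
$$\mathcal R(T):=\sup_\pi\mathbb E^\pi\sum_{t=1}^T r_t-\mathbb E\sum_{t=1}^T r_t .$$
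Let $\mathcal R^*(T)$ be the smallest worst-case regret of any algorithm over the instances satisfying Assumption 1. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with $S,A,O,p_{\min}$ fixed.

## 4 VBMLE for POMDPs

**Likelihood and Predictions.** Let $\zeta:=p_{\min}/(OT^2)$. The learner searches the compact convex set $\Theta$ of models with $P\ge p_{\min}$ and $Z\ge\zeta$ entrywise. The true model need not lie in $\Theta$.

Put $M^\theta_{a,o}(s,s'):=P(s'|s,a)Z(o|s',a)$, and define the row vector
$$v_t(\theta):=S^{-1}\mathbf 1^\top M^\theta_{a_1,o_1}\cdots M^\theta_{a_{t-1},o_{t-1}} .$$
The log-likelihood, belief and prediction of $\theta$, all computed from a uniform initial state, are
$$\ell_t(\theta):=\log (v_t(\theta)\mathbf 1),\qquad b_t(\theta):=\frac{v_t(\theta)}{v_t(\theta)\mathbf 1},\qquad q_t(o;\theta):=b_t(\theta)M^\theta_{a_t,o}\mathbf 1 .$$
We compare models through the pseudometric
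$$\rho_t(\theta,\theta'):=\Big(\sum_{i<t}\sum_o\big(\sqrt{q_i(o;\theta)}-\sqrt{q_i(o;\theta')}\big)^2\Big)^{1/2}.$$

**The Value Bias.** Let $V(b;\theta)$ and $Q(b,a;\theta)$ be the optimal value and action-value functions on beliefs, with discount $\gamma:=1-1/T$. The bias is
$$J(\theta):=(1-\gamma)\min_bV(b;\theta)\in[0,1].$$
Both $J$ and $\ell_t$ are continuous on $\Theta$, so the maximizers below exist. Ties are broken by a fixed rule. Set
$$\beta:=2\big(1+\log T+D\log(4T^2/\zeta)\big),$$
and note that $\beta\ge100$.

> **Algorithm 1: VBMLE for POMDPs**
>
> **Input:** bias weight $\alpha>0$. Set $k=0$. For $t=1,\dots,T$:
>
> 1. Compute $\hat\theta_t\in\arg\max_{\theta\in\Theta}\ell_t(\theta)$.
> 2. If $t=1$ or $\rho_t(\theta_k,\hat\theta_t)>3\lambda_k$, begin a new epoch. Increase $k$ by one, set $t_k=t$, and compute
> $$\theta_k\in\arg\max_{\theta\in\Theta}\{\ell_t(\theta)+\alpha J(\theta)\},\qquad \lambda_k:=\big(\ell_t(\hat\theta_t)-\ell_t(\theta_k)+\beta\big)^{1/2}.$$
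> 3. Play $a_t\in\arg\max_aQ(b_t(\theta_k),a;\theta_k)$.

**Differences from the Fully Observed Case.**

- **Parameters are not identifiable.** Distant models can make identical predictions under every policy. We therefore state all estimates in terms of $\rho_t$.
- **Predictions are nonlinear and use the whole history.** We recover a linear structure by local polynomial approximation. These polynomials appear only in the analysis.
- **Changing the model changes the belief.** Each switch interrupts a telescoping sum of values. The algorithm keeps its model until its distance from the likelihood maximizer has grown substantially.

## 5 Regret Analysis

For the true model $(P,Z)$, define the smoothed model
$$\theta^\circ:=(P,(1-O\zeta)Z+\zeta)\in\Theta .$$
Let $\mathbb P^\circ$ be the law of the interaction under $\theta^\circ$ with a uniform initial state. We work under $\mathbb P^\circ$ and return to the true model in the proof of Theorem 2.

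### 5.1 Convergence Analysis of MLE in POMDPs

The first lemma gives a radius of analyticity that does not shrink with the length of the history.

**Lemma 1.** Fix $\bar\theta\in\Theta$. For $u\in\mathbb C^D$, let $\theta(u)$ have entries $\bar\theta_j\exp(p_{\min}u_j/32)$. For every history, action and observation $o$, the function $u\mapsto\sqrt{q_t(o;\theta(u))}$ is holomorphic on a neighborhood of the polydisc $\{\|u\|_\infty\le2\}$. Its modulus on that polydisc is at most $\sqrt2$.

**Theorem 1.** With $\mathbb P^\circ$-probability at least $1-1/T$, for all $t\le T+1$ and $\theta\in\Theta$,
$$\rho_t(\theta,\theta^\circ)^2\le\ell_t(\theta^\circ)-\ell_t(\theta)+\beta. \tag{1}$$

The full proof is in Appendix B.1.

*Proof Sketch.* The square root of the likelihood ratio, normalized by the one-step Hellinger affinities, is a martingale. Averaging it over $\Theta$ loses only $O(D\log T)$ in the logarithm relative to the best model in hindsight.

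**Remark 1 (Portfolio interpretation).** Regard the hidden states as assets. A trader moves a fraction $P(s'|s,a_t)$ of the holding in $s$ to $s'$, where it earns the return $Z(o_t|s',a_t)$. The trader's wealth is the likelihood. This extends the correspondence observed by Hung et al. (2023) and explains why the universal-portfolio argument applies.

### 5.2 Regret Bound of VBMLE

**Lemma 2.** For every $\theta\in\Theta$, the function $h(b;\theta):=V(b;\theta)-\min_{b'}V(b';\theta)$ takes values in $[0,B-1]$.

**Lemma 3.** Let $K$ be the number of epochs and put $t_{K+1}:=T+1$. On the event of Theorem 1, $\rho_{t_{k+1}}(\theta_k,\theta^\circ)\le5\lambda_k$ for every $k\le K$, and
$$K\le\bar K:=1+\lceil32B\log B\rceil^{S^2A}\,\lceil32B\log(1/\zeta)\rceil^{SAO}\,\big(1+\lceil\log_2(TO)\rceil\big)^D\log_2(1+9TO).$$

**Theorem 2.** Under Assumption 1, Algorithm 1 with any $\alpha>0$ satisfies
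$$\mathcal R(T)\le2+S\Big(\frac{2\beta T}{\alpha}+\bar K\,(7B^2\alpha+B)+4B\Big).$$
In particular, with $\omega:=S^2A/2+SAO$ and $\alpha=\sqrt T(\log T)^{-\omega}$,
$$\mathcal R(T)=O\big(\sqrt T(\log T)^{\omega+1}\big).$$

The full proof is in Appendix B.2.

*Proof Sketch.*

1. In an epoch of length $n_k$, prediction errors cost at most $5B\lambda_k\sqrt{n_k}$.
2. A model with a large likelihood deficit is selected only if it promises a correspondingly large reward. This contributes $-n_k\lambda_k^2/\alpha$.
3. Completing the square bounds the sum of these two terms by $7B^2\alpha$. Lemma 3 counts the epochs.

**Remark 2.** The proof bounds the shortfall against the best $T$-step reward from *any* initial law. That reward is at least $T$ times the optimal long-run average reward, as one sees by cutting a long trajectory into blocks of length $T$. Theorem 2 therefore also holds for the usual average-reward benchmark.

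## 6 Regret Lower Bound

We now show that the large power of $\log T$ is necessary.

A *weighted automaton* of dimension $m$ over an alphabet $\Sigma$ consists of a row vector $u$, a column vector $v$, and real $m\times m$ matrices $X_\sigma$ for $\sigma\in\Sigma$. Its value on a word $w=\sigma_1\cdots\sigma_j$ is $uX_wv$, where $X_w=X_{\sigma_1}\cdots X_{\sigma_j}$.

Take the action set to be $\Sigma\cup\{\mathsf{start},\mathsf{read}\}$. A *play* of $w\in\Sigma^*$ is the consecutive sequence of actions $\mathsf{start},w,\mathsf{read}$.

**Lemma 4.** Let $\kappa:=1/(2S^3)$. Consider a weighted automaton of dimension $S-2$ with all entries in $[-1,1]$. There is an $S$-state POMDP with transition probabilities at least $1/(2S)$ and rewards $r_t=o_t\in\{0,1\}$ that has the following property. Given the past and the current action, $o_t$ has mean
$$\tfrac12+\kappa^{|w|+3}\,uX_wv\in[\tfrac14,\tfrac34]$$
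if step $t$ completes a play of $w$, and mean $1/2$ otherwise. The observation kernel and initial law do not depend on the automaton.

**Lemma 5.** Let $S\ge11$, $A\ge9$, $|\Sigma|=A-2$ and $d_0:=(S-10)^2(A-8)$. For every integer $g\ge2$ there are distinct words $w_z$, indexed by $z\in\{0,\dots,g-1\}^{d_0}$, of a common length $H=O(g\log g)$, with the following properties.

1. An automaton of dimension 6 computes a nonnegative integer $C(w)$ that vanishes exactly on the words $w_z$. Its initial, matrix and output entries are bounded in absolute value by $1$, $2A^2$ and $A^{2H}$, respectively.
2. For each $z$, an automaton of dimension $S-8$ computes a function $\Pi_z$ with $|\Pi_z(w_z)|\ge1$ and $\Pi_z(w_{z'})=0$ for $z'\ne z$. Its initial and output entries lie in $\{0,1\}$, and its matrix entries are bounded in absolute value by $g$. Moreover, $|\Pi_z(w)|\le2(Sg)^{|w|}$ for all $w$.

**Theorem 3.** Let $S\ge11$, $A\ge9$, $O\ge2$ and $p_{\min}\le1/(2S)$. For all sufficiently large $T$,
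$$\mathcal R^*(T)\ge\frac1{32}\sqrt{\frac T{\log T}}\;\Big\lfloor\frac{\log T}{(\log\log T)^3}\Big\rfloor^{d_0/2}=\sqrt T(\log T)^{(d_0-1)/2-o(1)} .$$
This holds even if the learner knows $Z$ and $\mu$.

The full proof is in Appendix B.3.

*Proof Sketch.* The first automaton penalizes every word other than the $w_z$. The second gives a small bonus to one unknown $w_z$ and leaves the other candidates unchanged. Mixing attenuates both effects, but only by a factor $T^{-o(1)}$ for the word lengths we use. Penalized words carry too little information to justify their cost. The learner is left with a bandit problem with $g^{d_0}$ arms.

**Corollary 1.** Under the conditions of Theorem 3, every limit point of $\log(\mathcal R^*(T)/\sqrt T)/\log\log T$ as $T\to\infty$ lies in
$$\Big[\frac{(S-10)^2(A-8)-1}2,\ \ \frac{S^2A}2+SAO+1\Big].$$
Both endpoints equal $(1/2+o(1))S^2A$ as $S,A\to\infty$ with $O=o(S)$.

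## 7 Conclusion

Mixing POMDPs can be learned with $\widetilde O(\sqrt T)$ regret without any observability or identifiability condition, and VBMLE attains this rate. The cost is a power of $\log T$, which we determined to leading order when observations are few relative to states. The lower bound is a worst-case statement whose instances depend on $T$, and it takes effect only at very large horizons. We have not determined the lower-order terms of the exponent, or whether a bounded value span can replace Assumption 1.

## A Proofs of the Supporting Lemmas

Throughout the appendices, $p:=p_{\min}$.

### A.1 Proof of Lemma 1

Fix $u$ with $\|u\|_\infty\le2$. The entries of $v_t(\bar\theta)$ are positive, so we may define $y_t(s):=v_t(\theta(u))(s)/v_t(\bar\theta)(s)$. We claim that, for every history,
$$y_t=c_t(\mathbf 1+x_t)\quad\text{for some }c_t\in\mathbb C\setminus\{0\}\text{ and }\|x_t\|_\infty\le\tfrac14 . \tag{2}$$

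This holds for $t=1$. Append any pair $(a,o)$ to the history. Write $b=b_t(\bar\theta)$, and let $\bar P$ be the transition kernel of $\bar\theta$. Then
$$y_{t+1}(s')=\sum_s\Gamma(s',s)\,y_t(s)\,e^{\nu(s,s')},\qquad \Gamma(s',s):=\frac{b(s)\bar P(s'|s,a)}{\sum_{s''}b(s'')\bar P(s'|s'',a)} .$$
Here $\nu(s,s')$ is a sum of two coordinates of $pu/32$, so $|e^{\nu}-1|\le e^{p/8}-1\le p/7$. Each $\Gamma(s',\cdot)$ is a probability vector that dominates $pb$ entrywise. It follows that
$$\frac{y_{t+1}(s')}{c_t}=1+p\,bx_t+\epsilon(s'),\qquad|\epsilon(s')|\le\frac{1-p}4+\frac54\cdot\frac p7=\frac14-\frac p{14}. \tag{3}$$
Now $|1+p\,bx_t|\ge1-p/4$ and $\frac14-\frac p{14}\le\frac14(1-\frac p4)$. Hence (2) holds at $t+1$ with $c_{t+1}=c_t(1+p\,bx_t)$.

The ratio of the likelihoods of $\theta(u)$ and $\bar\theta$ is $b_t(\bar\theta)y_t$, which is nonzero by (2). Thus $q_t(o;\theta(u))$ is a quotient of entire functions whose denominator does not vanish on the polydisc. By (2) and (3),
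$$\frac{q_t(o;\theta(u))}{q_t(o;\bar\theta)}=\frac{1+\epsilon_1}{1+\epsilon_2},\qquad|\epsilon_1|\le\tfrac12,\quad|\epsilon_2|\le\tfrac14 .$$
This ratio has positive real part and modulus at most 2. Taking the principal square root proves the lemma. ∎

### A.2 Proof of Lemma 2

We drop $\theta$ from the notation, and write $P_a$ for the transition matrix of action $a$ and $U:=\max_bV(b)$.

Let $F_a(\nu)$ be the optimal discounted return when the first action is $a$ and the state *after* the first transition has law $\nu$. As a supremum of linear functions, $F_a$ is convex. Also $F_a\le1+U$ and $Q(b,a)=F_a(bP_a)$.

Choose $b,a$ with $Q(b,a)=U$, and let $b'$ be any belief. Every entry of $bP_a$ is at least $p$. Therefore $bP_a=p\,b'P_a+(1-p)\nu$ for some probability vector $\nu$. Convexity gives
$$U\le pV(b')+(1-p)(1+U),$$
that is, $U-V(b')\le1/p-1$. ∎

### A.3 Proof of Lemma 3

**Distances within an epoch.** Since $\ell_t(\hat\theta_t)\ge\ell_t(\theta^\circ)$, inequality (1) gives
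$$\rho_t(\hat\theta_t,\theta^\circ)\le\sqrt\beta\le\lambda_k,\qquad\rho_{t_k}(\theta_k,\theta^\circ)\le\lambda_k . \tag{4}$$
At the last step $t$ of epoch $k$, either $t=t_k$ or the switching test was not triggered. In both cases $\rho_t(\theta_k,\theta^\circ)\le4\lambda_k$. One step adds at most 2 to $\rho^2$, so $\rho_{t_{k+1}}(\theta_k,\theta^\circ)\le5\lambda_k$.

If $k<K$, the test is triggered at $t_{k+1}$. The triangle inequality then gives
$$\rho_{t_{k+1}}(\theta_k,\theta^\circ)>2\lambda_k . \tag{5}$$

**Local polynomial features.** The entrywise logarithms of the models in $\Theta$ lie in $[\log p,0]^{S^2A}\times[\log\zeta,0]^{SAO}$. Cover this box by
$$\lceil32B\log B\rceil^{S^2A}\lceil32B\log(1/\zeta)\rceil^{SAO}$$
cubes of side $p/32$. Fix a cube that contains a model $\bar\theta\in\Theta$. Every model in this cube is $\theta(u)$ for some $u\in[-1,1]^D$.

Let $m:=\lceil\log_2(TO)\rceil$. Let $\psi(\theta)\in\mathbb R^d$ list the monomials in $u$ of degree at most $m$. Then $d\le(m+1)^D$ and $\|\psi(\theta)\|_2^2\le d$.

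Consider $f(u)=\sqrt{q_i(o;\theta(u))}$. Apply Lemma 1 and Cauchy's estimate to $\tau\mapsto f(\tau u)$ on $|\tau|\le2$. The homogeneous Taylor term of degree $j$ is at most $\sqrt2\,2^{-j}$ in modulus on $[-1,1]^D$. Truncation after degree $m$ therefore has error at most $\sqrt2/(TO)$. By Parseval's identity on the unit torus, the Taylor coefficients have Euclidean norm at most $\sqrt2$.

Subtract the constant $\sqrt{q_i(o;\theta^\circ)}$. We obtain vectors $\phi_{i,o}\in\mathbb R^d$ with $\|\phi_{i,o}\|_2\le3$ such that, for all models $\theta$ in the cube,
$$\Big|\sqrt{q_i(o;\theta)}-\sqrt{q_i(o;\theta^\circ)}-\langle\phi_{i,o},\psi(\theta)\rangle\Big|\le\frac{\sqrt2}{TO}.$$

**Counting.** Put $\mathbf A_t:=I/d+\sum_{i<t}\sum_o\phi_{i,o}\phi_{i,o}^\top$. The approximation errors, taken over all $(i,o)$, have Euclidean norm at most 1. So for $t\le T+1$,
$$\rho_t(\theta,\theta^\circ)-1\le\|\psi(\theta)\|_{\mathbf A_t}\le\rho_t(\theta,\theta^\circ)+2 .$$
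Suppose $k<K$ and $\theta_k$ lies in the cube. By (4), (5) and $\lambda_k\ge10$,
$$\frac{\|\psi(\theta_k)\|_{\mathbf A_{t_{k+1}}}}{\|\psi(\theta_k)\|_{\mathbf A_{t_k}}}\ge\frac{2\lambda_k-1}{\lambda_k+2}\ge\sqrt2 .$$
All eigenvalues of $\mathbf A_{t_k}^{-1}\mathbf A_{t_{k+1}}$ are at least 1, and the display shows that one is at least 2. The determinant therefore at least doubles during epoch $k$.

By the AM–GM inequality,
$$\det\mathbf A_{T+1}/\det\mathbf A_1\le(\operatorname{tr}\mathbf A_{T+1})^d\le(1+9TO)^d .$$
At most $d\log_2(1+9TO)$ epochs $k<K$ thus use a model in this cube. Summing over the cubes proves the lemma. ∎

### A.4 Proof of Lemma 4

Choose functions $\chi_0,\dots,\chi_{S-2}$ on the states that have mean zero and are orthonormal under the uniform law, with $\chi_0$ taking only two values. Each satisfies $|\chi_i|\le\sqrt S$. With sums over $i,j\in\{1,\dots,S-2\}$, set
$$\begin{aligned}
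P(s'|s,\sigma)&=\tfrac1S\Big(1+\kappa\sum_{i,j}\chi_i(s)X_\sigma(i,j)\chi_j(s')\Big),\qquad\sigma\in\Sigma,\\
P(s'|s,\mathsf{start})&=\tfrac1S\Big(1+\kappa\sum_ju_j\chi_j(s')\Big),\\
P(s'|s,\mathsf{read})&=\tfrac1S\Big(1+\kappa\sum_i\chi_i(s)v_i\,\chi_0(s')\Big).
\end{aligned}$$
The rows sum to one, and all entries are at least $1/(2S)$.

Let $Z(1|s',\mathsf{read})=\frac12+\kappa\chi_0(s')\in[\frac14,\frac34]$. Every other action emits an independent fair bit. The initial state is uniform.

Track the row vector $x=(\mathbb E[\chi_i(s_t)\mid\text{history}])_{i\ge1}$, which is initially zero.

- The action $\mathsf{start}$ replaces $x$ by $\kappa u$.
- A letter $\sigma$ replaces $x$ by $\kappa xX_\sigma$.
- The action $\mathsf{read}$ emits a bit with mean $\frac12+\kappa^2xv$.

After $\mathsf{read}$, the posterior probability of $s'$ is a function of $\chi_0(s')$. Since $\chi_0$ takes two values, this function is affine in $\chi_0$, and so $x$ returns to zero. These rules give the stated means. ∎

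### A.5 Proof of Lemma 5

Let $n:=S-10$. The alphabet consists of $A-8$ *parameter letters* and the six letters $\mathsf{shift},\mathsf 0,\mathsf 1,\mathsf{mul},\mathsf{skip},\mathsf{sep}$. Index the $d_0$ coordinates of $z$ by triples $e=(a,i,j)$, where $a$ is a parameter letter and $i,j\in\{0,\dots,n-1\}$.

**The words.** For $e=(a,i,j)$ and $c\in\{0,\dots,g-1\}$, define
$$\mathrm{block}(e,c):=\mathsf{shift}^{\,i}\ a\ \mathsf{shift}^{\,n-j}\ \mathrm{bin}(c).$$
Here $\mathrm{bin}(c)$ is the binary expansion of $c$ with $\lceil\log_2g\rceil$ digits, most significant first.

The word $w_z$ has one *group* for each $e$, in a fixed order. The group lists $\mathrm{block}(e,c)$ for $c=0,\dots,g-1$. Each block is followed by $\mathsf{skip}$ if $c=z_e$ and by $\mathsf{mul}$ otherwise. The group ends with $\mathsf{sep}$.

These words are distinct and have a common length
$$H\le d_0\big(g(2n+\lceil\log_2g\rceil+1)+1\big).$$

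**The first automaton.** Give each letter a digit $\mathrm{dig}(\sigma)\in\{1,\dots,A-1\}$. The digits are distinct, except that $\mathsf{mul}$ and $\mathsf{skip}$ share one. Start three integer registers $x,y,\pi$ at zero and update them as follows.

- Every letter $\sigma$ sets $x\leftarrow Ax+\mathrm{dig}(\sigma)$.
- The letter $\mathsf{skip}$ also sets $y\leftarrow y+1$.
- The letter $\mathsf{sep}$ also sets $\pi\leftarrow\pi+(y-1)^2$ and then $y\leftarrow0$.

All the words $w_z$ produce the same final value $x^*<A^H$ of $x$. Define $C(w):=(x-x^*)^2+\pi$.

The digits are nonzero, so $x$ determines the entire digit string. Hence $C(w)=0$ exactly when $w$ has the common digit string of the $w_z$ and every group contains exactly one $\mathsf{skip}$. This means that $w$ is one of the $w_z$.

Each letter acts linearly on $(1,x,x^2,y,y^2,\pi)$, with coefficients bounded by $2A^2$. The output vector is $((x^*)^2,-2x^*,1,0,0,1)^\top$. This proves part 1.

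**The second automaton.** The registers are a row vector $\tau\in\mathbb R^n$, indexed modulo $n$, and two scalars $\Pi,y$. The dimension is $n+2=S-8$. Initially $\Pi=1$, $y=0$, and $\tau$ is the coordinate vector $\mathbf e_0$. The letters act by the following linear maps.

- $\mathsf{shift}$ rotates $\tau$ forward by one position.
- A parameter letter $a$ multiplies $\tau$ on the right by the matrix $(z_{(a,i,j)})_{i,j}$.
- The letter $\mathsf 0$ sets $y\leftarrow2y$, and the letter $\mathsf 1$ sets $y\leftarrow2y+\Pi$.
- $\mathsf{mul}$ sets $\Pi\leftarrow\tau_0-y$, and then $\tau\leftarrow\Pi\mathbf e_0$ and $y\leftarrow0$.
- $\mathsf{skip}$ sets $\tau\leftarrow\Pi\mathbf e_0$ and $y\leftarrow0$.
- $\mathsf{sep}$ changes nothing.

The output is the register $\Pi$.

Starting from $\tau=\Pi\mathbf e_0$ and $y=0$, the word $\mathrm{block}(e,c)$ produces $\tau_0=z_e\Pi$ and $y=c\Pi$. A following $\mathsf{mul}$ multiplies $\Pi$ by $z_e-c$, whereas $\mathsf{skip}$ leaves it unchanged. Consequently
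$$\Pi_z(w_{z'})=\prod_e\ \prod_{c\ne z'_e}(z_e-c).$$
This is a nonzero integer if $z'=z$, and zero otherwise.

All matrix entries are bounded by $g$. The initial vector has $\ell_1$ norm 2, and each letter multiplies that norm by at most $Sg$. This proves part 2. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1

Let $c_i(\theta):=\sum_o\sqrt{q_i(o;\theta)q_i(o;\theta^\circ)}$, and define
$$W_t(\theta):=\prod_{i<t}\frac1{c_i(\theta)}\sqrt{\frac{q_i(o_i;\theta)}{q_i(o_i;\theta^\circ)}} .$$
Under $\mathbb P^\circ$, the law of $o_i$ given the past and $a_i$ is $q_i(\cdot;\theta^\circ)$. Hence $W_t(\theta)$ is a nonnegative martingale with mean one. So is its average $\bar W_t$ under the uniform distribution on $\Theta$, taken within the affine hull of $\Theta$. By Ville's inequality, $\bar W_t\le T$ for all $t\le T+1$ with probability at least $1-1/T$.

Fix $\theta\in\Theta$ and put $\epsilon:=\zeta/(4T^2)$. The set $(1-\epsilon)\theta+\epsilon\Theta$ lies in $\Theta$ and has relative volume at least $\epsilon^D$. All entries of $\theta$ are at least $\zeta$. Moving from $\theta$ to a point of this set therefore multiplies each entry by a factor in $[e^{-\epsilon/\zeta},e^{\epsilon/\zeta}]$.

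The likelihood of a history of at most $T$ steps is a polynomial of degree at most $2T$ with nonnegative coefficients. Its logarithm thus changes by at most $2T\epsilon/\zeta$. The logarithm of each prediction, and of each factor of $W_t$, changes by at most $4T\epsilon/\zeta$. Hence $\log W_t$ changes by at most 1.

It follows that $\bar W_t\ge\epsilon^DW_t(\theta)/e$. On the event above, $\log W_t(\theta)\le\beta/2$ for all $t\le T+1$ and all $\theta$.

Finally,
$$-\log c_i(\theta)\ge1-c_i(\theta)=\tfrac12\sum_o\big(\sqrt{q_i(o;\theta)}-\sqrt{q_i(o;\theta^\circ)}\big)^2 .$$
Therefore $2\log W_t(\theta)\ge\ell_t(\theta)-\ell_t(\theta^\circ)+\rho_t(\theta,\theta^\circ)^2$, which gives (1). ∎

### B.2 Proof of Theorem 2

Write $b^{a,o}$ for the Bayes update of $b$ under the model in question. Subtracting $\gamma\min_bV(b;\theta)$ from the discounted Bellman equation gives
$$J(\theta)+h(b;\theta)=\max_a\sum_o(bM^\theta_{a,o}\mathbf 1)\big[r(a,o)+\gamma h(b^{a,o};\theta)\big]. \tag{6}$$

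**Step 1: Reduction to $\mathbb P^\circ$.** Put $J^\circ:=J(\theta^\circ)$. Sum (6) along a trajectory, using Lemma 2 and $(1-\gamma)T=1$. Under $\theta^\circ$, every policy earns at most $TJ^\circ+2B$ in expectation, from every initial law.

The true model and $\theta^\circ$ can be coupled so that their trajectories differ with probability at most $TO\zeta\le1/T$. The expected total reward of any policy therefore differs by at most 1 between them. Hence
$$\mathcal R(T)\le2+\Big(TJ^\circ+2B-\mathbb E_{\mu,\theta^\circ}\sum_tr_t\Big).$$
The expression in parentheses is affine in $\mu$ and nonnegative at every point mass. It is thus at most $S$ times its value at the uniform law:
$$\mathcal R(T)\le2+S\Big(2B+\mathbb E^\circ\sum_t(J^\circ-r_t)\Big). \tag{7}$$

**Step 2: The value bias.** Work on the event of Theorem 1. Inequality (1) gives $\ell_t(\hat\theta_t)-\ell_t(\theta^\circ)\le\beta$. Comparing the biased objective at $\theta_k$ and $\theta^\circ$, we obtain
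$$J^\circ-J(\theta_k)\le\frac{\ell_{t_k}(\theta_k)-\ell_{t_k}(\theta^\circ)}\alpha\le\frac{2\beta-\lambda_k^2}\alpha . \tag{8}$$

**Step 3: Prediction errors.** For $t$ in epoch $k$, write $b_t=b_t(\theta_k)$ and define
$$\varphi_t(o):=r(a_t,o)+h(b_t^{a_t,o};\theta_k)\in[0,B],\qquad\xi_t:=\sum_oq_t(o;\theta^\circ)\varphi_t(o)-\varphi_t(o_t).$$
These variables are defined on the whole probability space, with $\mathbb E^\circ\xi_t=0$ and $|\xi_t|\le B$.

Let $\delta_t:=\|\sqrt{q_t(\cdot;\theta_k)}-\sqrt{q_t(\cdot;\theta^\circ)}\|_2$. It bounds the total variation distance between the two predictions. The action $a_t$ attains the maximum in (6) for $\theta_k$, and $h\ge0$. Therefore
$$J(\theta_k)+h(b_t;\theta_k)\le\sum_oq_t(o;\theta_k)\varphi_t(o)\le r_t+h(b_{t+1}(\theta_k);\theta_k)+\xi_t+B\delta_t . \tag{9}$$

**Step 4: Completing the square.** Let $n_k:=t_{k+1}-t_k$. By Lemma 3 and the Cauchy–Schwarz inequality, the sum of $\delta_t$ over epoch $k$ is at most $5\lambda_k\sqrt{n_k}$. Summing (8) and (9) over the epoch gives
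$$\begin{aligned}
\sum_{t=t_k}^{t_{k+1}-1}(J^\circ-r_t-\xi_t)&\le\frac{2\beta n_k}\alpha-\frac{n_k\lambda_k^2}\alpha+5B\lambda_k\sqrt{n_k}+B\\
&\le\frac{2\beta n_k}\alpha+\frac{25}4B^2\alpha+B .
\end{aligned}$$
There are at most $\bar K$ epochs. The event of Theorem 1 fails with probability at most $1/T$, and then the sum over all steps is at most $T(1+B)$. Taking expectations,
$$\mathbb E^\circ\sum_t(J^\circ-r_t)\le\frac{2\beta T}\alpha+\bar K(7B^2\alpha+B)+2B .$$
Together with (7), this is the first claim. The second follows from $\beta=O(\log T)$ and $\bar K=O((\log T)^{2\omega+1})$. ∎

### B.3 Proof of Theorem 3

**Parameters.** Apply Lemma 5 with $g:=\lfloor\log T/(\log\log T)^3\rfloor$. Then $H\log g=o(\log T)$. Set
$$N:=g^{d_0},\qquad n_T:=\Big\lfloor\frac T{H+2}\Big\rfloor,\qquad\Delta:=\frac1{16}\sqrt{\frac N{n_T}}=T^{-1/2+o(1)} .$$

**Instances.** For $\eta\in[-1,1]$, form the direct sum of the two automata of Lemma 5, scaled as follows.

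- In the first, divide the matrices by $2A^2$ and multiply the output by $-A^{-2H}$.
- In the second, divide the matrices by $2A^2Sg$ and multiply the output by $\eta A^{-2H}/2$.

The sum has dimension $S-2$ and entries in $[-1,1]$. Lemma 4 turns it into a POMDP satisfying Assumption 1, in which any further observations have probability zero. A play of $w$ has excess mean reward, above the baseline $1/2$ per step, equal to
$$c(w)\big(-C(w)+\eta\,\widetilde\Pi_z(w)\big),$$
where
$$c(w):=\kappa^3A^{-2H}\Big(\frac\kappa{2A^2}\Big)^{|w|},\qquad\widetilde\Pi_z(w):=\frac{\Pi_z(w)}{2(Sg)^{|w|}}\in[-1,1].$$

The null instance takes $\eta=0$ and any fixed $z$. Write $f_\varnothing$ for its excess. Instance $z$ takes the value $\eta=\eta_z$ for which its excess $f_z$ satisfies $f_z(w_z)=\Delta$. Uniformly in $z$,
$$c(w_z)\,|\widetilde\Pi_z(w_z)|\ge e^{-O(H\log g)}=T^{-o(1)} .$$
Hence $\bar\eta:=\max_z|\eta_z|\le T^{-1/2+o(1)}$, and these choices are admissible for large $T$.

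Lemma 5 gives two facts.

- On the candidate words, $f_\varnothing(w_{z'})=0$ and $f_z(w_{z'})=\Delta\,\mathbb 1\{z'=z\}$.
- Every other word has $C(w)\ge1$. For such a word, $f_\varnothing(w)<0$, $f_z(w)\le0$ and $|f_z(w)-f_\varnothing(w)|\le\bar\eta\,|f_\varnothing(w)|$.

**Change of measure.** We finish with the averaging argument of Auer et al. (2002). Fix an algorithm, possibly randomized. The optimal expected reward in the null instance is $T/2$, so the regret there is
$$\mathcal R_\varnothing=\mathbb E_\varnothing\sum_{\text{plays }w}|f_\varnothing(w)| .$$
If $\mathcal R_\varnothing\ge T^{3/4}$, the claimed bound holds for large $T$. Assume otherwise.

Let $Y_z$ count the plays of $w_z$. Plays occupy disjoint time intervals, so $\sum_zY_z\le n_T$. Bernoulli laws with means $x,y\in[\frac14,\frac34]$ have relative entropy at most $6(x-y)^2$. The chain rule and $f_\varnothing^2\le|f_\varnothing|$ give
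$$\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_z)\le6\Delta^2\,\mathbb E_\varnothing Y_z+6\bar\eta^2\mathcal R_\varnothing ,$$
where $\mathbb P_\varnothing$ and $\mathbb P_z$ are the laws of the actions and observations. The average over $z$ is at most $6/256+o(1)$, which is at most $1/8$ for large $T$.

By Pinsker's and Jensen's inequalities, for large $T$,
$$\frac1N\sum_z\mathbb E_zY_z\le\frac{n_T}N+\frac{n_T}4\le\frac{n_T}2 .$$

In instance $z$, playing $w_z$ repeatedly earns $T/2+\Delta n_T$ in expectation. The algorithm earns at most $T/2+\Delta\,\mathbb E_zY_z$. Some instance therefore has regret at least
$$\frac{\Delta n_T}2=\frac1{32}\sqrt{Nn_T}.$$
Since $H=o(\log T)$, we have $n_T\ge T/\log T$ for large $T$. Substituting $N=g^{d_0}$ proves the theorem. ∎
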